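# Exact Tradeoffs Between Data and Time in Regression with Gaussian Features

Claude

*Autonomous unpublished manuscript*

*How well can one learn from $n$ examples when there is only time to read $T$ numbers? We answer this question, over all algorithms, for linear regression with independent Gaussian features, coefficients in a known Sobolev ellipsoid, and a known noise law. When the noise has finite variance and a Lipschitz score function, we obtain the asymptotic minimax error, with its exact constant, for every pair of budgets. Small-scale learning is governed by the Fisher information, which is the mean of the squared score. Large-scale learning is governed by the largest values of the squared score. For Gaussian noise and unlimited data, an optimal learner is faster by a factor of order $\log T$ than any learner, such as stochastic gradient descent, that decides what to read of an example before looking at it. For a family of bounded noise laws and smoothness at least $1/2$, the gain is polynomial, and the optimal time decreases polynomially over a range of sample sizes. The lower bounds need no hardness assumption.*

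## 1 Introduction

Bottou and Bousquet (2011) formulate learning as the minimization of the excess error under two budgets, one on the number of examples and one on the computing time. They evaluate four gradient algorithms on a fixed model. They call a problem small-scale or large-scale according to the budget that binds.

All four algorithms read the $d$ features of each example they use. Their running time is therefore at least the product of the model size and the number of examples that statistics requires. The same product defines the budget in later work on compute-optimal scaling (Hoffmann et al., 2022; Paquette et al., 2024; Bordelon and Mori, 2026).

A large-scale learner, however, has more examples than it can afford to process. What are the surplus examples worth? Two observations suggest that they have some value.

- Examples are not equally informative. In regression, the information carried by an example depends on its residual.
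- When the coefficients decay, the label and a few leading features almost determine the residual. Appraising an example is then much cheaper than learning from it.

We determine this value by solving the two-budget problem in a classical regression model. The minimization covers the model size and the algorithm itself.

Several ingredients have a history. Pinsker (1980) found the exact minimax error over ellipsoids when time is unlimited; see Golubev and Nussbaum (1990) for non-Gaussian noise and Goldenshluger and Tsybakov (2003) for infinitely many regressors. Belitser (2015) allocates a measurement budget among the coordinates of a sequence model, where all measurements of a coordinate are equally informative. Measuring an expensive covariate only on subjects with extreme responses is the idea of selective genotyping (Lander and Botstein, 1989; Darvasi and Soller, 1992). Tao et al. (2020) derive optimal two-phase designs based on the score for an expensive covariate with a small effect. Our selection rule comes from this line of work. The additional tasks here are to pay for the selection, to estimate a growing number of coefficients, and to exclude every other adaptive strategy.

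Analyses of data selection usually count the retained examples (e.g., Kolossov et al., 2024; Borodow, 2026). Attribute-efficient regression does count the features read, and its guarantees match the total consumption of full-information methods (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). The claim that more data reduces running time has been supported by upper bounds (Shalev-Shwartz and Srebro, 2008) and by separations under hardness assumptions (Shalev-Shwartz et al., 2012; Daniely et al., 2013). To our knowledge, an exact minimax error under both budgets has not been obtained before.

Section 2 describes the problem and states its solution. Section 3 proves matching bounds for smooth noise and draws their consequences. Section 4 treats bounded noise.

## 2 Selective Reading

### 2.1 Setup

An example consists of independent standard Gaussian features $x=(x_1,x_2,\dots)$ and a label

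$$y=w\cdot x+\xi,\qquad w\in\mathcal W=\Big\{w:\ \sum_{j\ge1}j^{2s}w_j^2\le R\Big\}.$$

The constants $s,R>0$ are known. The noise $\xi$ is independent of $x$ and has a known density $f$, with mean zero and finite variance. Its *score* is $\psi=-f'/f$, set to zero where $f$ vanishes. Its Fisher information is $I=\mathbb E[\psi(\xi)^2]$. We consider two kinds of noise.

- **Smooth noise.** The density is positive and $\psi$ is $L$-Lipschitz. Examples are the Gaussian and logistic laws, and Student's law with more than two degrees of freedom.
- **Bounded noise.** The density is proportional to $(1-u^2)_+^\beta$, with $\beta>3$.

In both cases $I$ and $I_2=\mathbb E[(f''/f)(\xi)^2]$ are finite. For bounded noise this is a direct computation. For smooth noise, $I$ is finite because $\psi$ grows at most linearly. Integrating by parts against the cube of a truncation of $\psi$ gives $\mathbb E[\psi^4]\le3LI$, and $f''/f=\psi^2-\psi'$ almost everywhere.

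The training set is a table whose $n\le\infty$ rows are independent examples. A *learner* reads at most $T$ entries, labels included. It may randomize, choose each entry in the light of the previous ones, and return to earlier rows. It outputs a vector $\hat w$, whose excess squared prediction error is $\|\hat w-w\|^2$. We study

$$\mathcal E^*(n,T)=\inf_{\text{learners}}\ \sup_{w\in\mathcal W}\ \mathbb E\|\hat w-w\|^2 .$$

A learner touches at most $N=\min(n,T)$ rows. Since the rows are independent and identically distributed, we may assume that the table has $N$ rows.

A sequential algorithm that runs for $T$ steps reads at most $T$ entries, so lower bounds on $\mathcal E^*$ apply to running time. Conversely, our algorithms perform $\mathcal O(T)$ real operations once their data-independent parameters are fixed. Here we count an evaluation of $\psi$ or a Gaussian draw as one operation. The exact constants refer to the number of reads.

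We call a learner *blind* if it commits to the set of entries it will read in a row before it reads any of them. This set may depend on the other rows. Batch and stochastic gradient algorithms of first or second order are blind, for any choice of model size and sample size.

### 2.2 The Information Curve

The information held by the best fraction $p$ of the examples is

$$\Psi(p)=\sup\big\{\mathbb E[a(\xi)\psi(\xi)^2]:\ 0\le a\le1,\ \mathbb E[a(\xi)]\le p\big\}.$$

This function is continuous, concave and nondecreasing. It satisfies $\Psi(0)=0$ and $I\min(p,1)\le\Psi(p)\le I$. The information per selected example, $\Gamma(p)=\Psi(p)/p$, grows from $I$ to $\|\psi\|_\infty^2$ as $p$ decreases from $1$ to $0$.

Reading a feature on the best $m$ of the $N$ rows should thus provide information

$$J(m)=N\,\Psi(m/N)$$

about its coefficient. We often use that $J(tm)\ge tJ(m)$ for $0\le t\le1$.

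### 2.3 The Data–Time Tradeoff

A *design* consists of a model size $D>0$ and numbers $m_j\ge0$ with $\sum_jm_j\le T$. Let $\lambda_j=(1-(j/D)^s)_+$ be Pinsker's shrinkage weights. With the convention $0/0=0$, define

$$V(n,T)=\inf_{\text{designs}}\Big\{RD^{-2s}+\sum_j\frac{\lambda_j^2}{J(m_j)}\Big\}.\tag{1}$$

The first term is an approximation error and the second is an estimation error.

**Theorem 1.** *For smooth noise, $\mathcal E^*(n,T)=(1+o(1))V(n,T)$ as $\min(n,T)\to\infty$, whatever the relation between $n$ and $T$. The lower bound also holds for bounded noise.*

The solution of (1) depends on the *data surplus* $\Lambda=N/T^{(2s+1)/(2s+2)}$. Write

$$F(t)=s^{\frac s{s+1}}\,(s+1)^{\frac{1-s}{1+s}}\,R^{\frac1{s+1}}\;t^{-\frac s{s+1}} .$$

**Corollary 2.** *Let the noise be smooth and let $\min(n,T)\to\infty$.*

1. *If $\Lambda\to0$, then $\mathcal E^*\sim((2s+1)R)^{\frac1{2s+1}}\big(\frac{s}{(s+1)In}\big)^{\frac{2s}{2s+1}}$, which is Pinsker's formula.*
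2. *If $\Lambda\to\infty$ and $\psi$ is bounded, then $\mathcal E^*\sim F(\|\psi\|_\infty^2\,T)$.*
3. *If $\Lambda\to\infty$ and the noise is $\mathcal N(0,\sigma^2)$, then $\mathcal E^*\sim F(2\sigma^{-2}\,T\log\Lambda)$.*
4. *Every blind learner has worst-case error at least $(1-o(1))F(IT)$. This also holds for bounded noise.*

In particular, for Gaussian noise and unlimited data,

$$\mathcal E^*(\infty,T)\sim\big((s+1)R\big)^{\frac1{s+1}}\Big(\frac{s\,\sigma^2}{T\log T}\Big)^{\frac s{s+1}} .$$

For bounded noise, the surplus changes the exponent.

**Theorem 3.** *Let the noise be bounded with exponent $\beta>3$, let $\gamma=2/(\beta+1)$, and assume $s\ge1/2$. For large $T$, uniformly over $T^{(2s+1)/(2s+2)}\le n\le T/\log T$,*

$$\mathcal E^*(n,T)\asymp\big(n^{\gamma}\,T^{1-\gamma}\big)^{-\frac{2s}{2s+2-\gamma}} .$$

## 3 Asymptotic Analysis

The letters $c$ and $C$ denote positive constants that depend only on $s$, $R$ and $f$, and may change from line to line. We fix a small $\delta>0$, let $N\to\infty$, and finally let $\delta\to0$. Constants that also depend on $\delta$ carry a subscript. Such dependence is also allowed in $o(\cdot)$.

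### 3.1 Properties of the Program

Let $d$ be the unique positive solution of $d^{2s+1}=J(T/d)$. Put $\bar m=\min(T/d,N)$ and $\bar J=J(\bar m)=d^{2s+1}$. Since $\bar J\ge I\bar m$, we have $d\to\infty$. For $d\ge1$,

$$N\le d\bar m\le T,\qquad I\bar m\le\bar J\le IN,\qquad \bar m\ge d^{2s}/I.\tag{2}$$

The first lemma identifies the scale of the solution and provides a convenient design.

**Lemma 4.** *We have $V\asymp d^{-2s}$. For large $N$, some design with value at most $(1+C\delta)V$ has the following properties. Its size satisfies $cd\le D\le Cd$. For $j<D$, the $m_j$ are integers in $[\delta\bar m/2,\ \bar m/\delta]$, are at most $(1-2\delta)N$, and take at most $C\delta^{-1}\log(1/\delta)$ distinct values. Their sum is at most $(1-2\delta)T$.*

*Proof.* Taking $D=d$ and $m_j=\bar m$ for $j<d$ gives $V\le(R+1)d^{-2s}$.

Consider any design. If $D\le8d$, the first term of (1) is at least $R(8d)^{-2s}$. Suppose that $D>8d$. At most $d$ indices have $m_j>T/d$, so at least $D/4$ indices $j\le D/2$ have $J(m_j)\le\bar J$. The second term is then at least $cD/\bar J$. Thus $V\asymp d^{-2s}$, and every design with value at most $2V$ has $D\asymp d$.

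Start from a design with value at most $(1+\delta)V$. We may assume that $m_j\le N$, and that $m_j=0$ for $j\ge D$. For $j<D$, move $m_j$ to the nearest point of $[\delta\bar m,\bar m/\delta]$. The sum grows by at most $\delta\bar mD\le C\delta T$. An entry can decrease only when $\bar m=T/d$, and then at most $\delta d$ entries do. Hence the value grows by at most $\delta d/\bar J\le C\delta V$.

Finally, multiply the $m_j$ by $1-C\delta$ and round them down to the set $\{\lfloor(1+\delta)^k\rfloor:k\ge0\}$. This multiplies the value by at most $1+C\delta$. ∎

The second lemma provides the variances of a nearly least favorable prior. For a sequence $v\ge0$, let

$$\Phi(v)=\inf_{m\ge0,\ \sum m_j\le T}\ \sum_j\frac{v_j}{1+v_jJ(m_j)} .$$

**Lemma 5.** *There is a sequence $v\ge0$ with $\sum_j j^{2s}v_j\le R$ and $\Phi(v)\ge(1-C\delta)V$, such that $v_j=0$ for $j\le\delta d$ and $j^{2s}v_j\le R/(\delta d)$ for all $j$.*

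*Proof.* For arbitrary weights $\mu_j\in[0,1]$, consider

$$\sum_j(1-\mu_j)^2v_j+\sum_j\frac{\mu_j^2}{J(m_j)} .$$

This expression is affine and continuous in $v$ on $\{v\ge0:\sum j^{2s}v_j\le R\}$, a compact convex subset of $\ell^1$. It is jointly convex in $(\mu,m)$ on the convex set where it is finite, because $J$ is concave. By the minimax theorem (Fan, 1953), the maximum over $v$ and the infimum over $(\mu,m)$ commute.

Maximizing first over $v$ turns the first sum into $R\sup_j(1-\mu_j)^2j^{-2s}$. Writing this as $RD^{-2s}$ forces $\mu_j\ge\lambda_j$, so the common value is $V$. Minimizing first over $(\mu,m)$ gives $\Phi(v)$. Hence $\Phi(v^*)=V$ for some $v^*$.

Let $E$ be the set of indices with $j\le\delta d$ or $j^{2s}v_j^*>R/(\delta d)$. Then $|E|\le2\delta d$. Obtain $v$ by setting $v^*$ to zero on $E$. If $m$ is feasible, so is $(1-2\delta)m+(T/d)\mathbf 1_E$. Therefore

$$V=\Phi(v^*)\le\frac{\Phi(v)}{1-2\delta}+\frac{2\delta d}{\bar J},$$

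and Lemma 4 concludes. ∎

The third lemma shows that, for smooth noise, a large surplus can be reduced by a constant factor at no cost.

**Lemma 6.** *For smooth noise and every fixed $t>0$, $\Gamma(tp)/\Gamma(p)\to1$ as $p\to0$.*

*Proof.* It suffices to treat $t>1$. If $\psi$ is bounded, $\Gamma$ has a finite positive limit. Otherwise, let $Q(p)=\sup\{M:\mathbb P(|\psi(\xi)|\ge M)\ge p\}$. Then $Q(p)\to\infty$ and $\Gamma(p)=\int_0^1Q(pu)^2du$.

Fix $\eta\in(0,1)$. If $\psi(u)\ge M$, then $\psi\ge(1-\eta)M$ on $[u-\eta M/L,\,u]$, and therefore

$$f(u-\eta M/L)\ge e^{\eta(1-\eta)M^2/L}f(u).$$

The opposite shift applies where $\psi\le-M$. Integrating gives

$$\mathbb P\big(|\psi|\ge(1-\eta)M\big)\ge e^{\eta(1-\eta)M^2/L}\ \mathbb P\big(|\psi|\ge M\big).$$

Thus $Q(tp)\ge(1-\eta)Q(p)$ for all small $p$, and $(1-\eta)^2\Gamma(p)\le\Gamma(tp)\le\Gamma(p)$. ∎

### 3.2 A Lower Bound for All Learners

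We follow the route to Pinsker's theorem through the van Trees inequality (Gill and Levit, 1995; Belitser and Levit, 1995). The main step bounds the information that adaptive reading can extract from one column of the table. It holds for both kinds of noise.

**Lemma 7.** *Let $w$ have a bounded prior with independent coordinates. Suppose that $w_j$ has a compactly supported $C^1$ density $\pi$ with Fisher information $I_\pi$, and that $\mathbb E[w_j^2]\le v_j$. If a learner with bounded output reads on average $m_j$ entries of column $j$, then*

$$\frac1{\mathbb E(\hat w_j-w_j)^2}\le I_\pi+NI_2v_j+J\big((1+\delta)m_j+CNv_j/\delta\big).$$

*Proof.* Put $Y_i=x_{ij}\psi(\xi_i)$. Given the features and the other coefficients, the joint density of $w_j$ and the labels is $\pi(w_j)\prod_if(y_i-w\cdot x_i)$. Integration by parts in $w_j$ gives

$$\mathbb E\Big[(\hat w_j-w_j)\Big(\frac{\pi'}{\pi}(w_j)+\sum_iY_i\Big)\Big]=1.$$

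Let $\mathcal G_0$ be generated by $w$, the learner's random seed, the labels, and all columns other than $j$. Let $\mathcal G$ contain in addition the entries of column $j$ that the learner reads. Since $\hat w_j-w_j$ is $\mathcal G$-measurable, we may replace $\sum_iY_i$ by $U=\mathbb E[\sum_iY_i\mid\mathcal G]$. As $\mathbb E[U\mid w]=0$, the Cauchy–Schwarz inequality yields

$$1\le\mathbb E(\hat w_j-w_j)^2\ \big(I_\pi+\mathbb E[U^2]\big).$$

*Decomposition of $U$.* The residuals $r_i=w_jx_{ij}+\xi_i$ are $\mathcal G_0$-measurable. Given $\mathcal G_0$, the entries $x_{ij}$ are independent, and $Y_i$ has mean $g_i=\mathbb E[Y_i\mid r_i,w]$. The learner uncovers these entries one at a time, and the unread ones keep their conditional law. Hence

$$U=\sum_ig_i+\sum_{i\text{ read}}(Y_i-g_i).$$

Given $w$, the $g_i$ are independent and centered. Taken in reading order, the second sum is a martingale started from $\mathcal G_0$. Therefore

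$$\mathbb E[U^2]\le N\,\mathbb E[g_1^2]+\sum_i\mathbb E\big[Y_i^2\,\mathbf 1\{x_{ij}\text{ is read}\}\big].\tag{3}$$

*First term.* For a standard Gaussian $z$, integration by parts gives $-\mathbb E[zf'(r-w_jz)]=w_j\mathbb E[f''(r-w_jz)]$. Thus $g_i=w_j\,\mathbb E[(f''/f)(\xi_i)\mid r_i,w]$, and $\mathbb E[g_i^2]\le I_2v_j$.

*Second term.* Fix $w$ and $i$. Until $x_{ij}$ is read, the learner's view depends on $(x_{ij},\xi_i)$ only through $r_i$. Given this pair, the entry is therefore read with probability $a(r_i)$, for some function $0\le a\le1$. Let $p_i=\mathbb E[a(r_i)]$.

The function $u\mapsto\mathbb E[z^2a(w_jz+u)]$ takes values in $[0,1]$. By the definition of $\Psi$, the $i$-th summand of (3), conditionally on $w$, is at most

$$\Psi\big(\mathbb E[z^2q(w_jz)]\big),\qquad\text{where } q(t)=\mathbb E[a(t+\xi)].$$

Now $q'(t)=\mathbb E[a(t+\xi)\psi(\xi)]$, so $|q'|\le\sqrt{Iq}$, and $\sqrt q$ is $(\sqrt I/2)$-Lipschitz. Since $p_i=\mathbb E[q(w_jz)]$, two applications of Minkowski's inequality give

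$$\mathbb E[z^2q(w_jz)]^{1/2}\le\sqrt{q(0)}+\tfrac{\sqrt{3I}}2|w_j|\le\sqrt{p_i}+2\sqrt I\,|w_j| .$$

The summand is thus at most $\Psi((1+\delta)p_i+Cw_j^2/\delta)$. Jensen's inequality over $i$ and $w$ completes the proof. ∎

*Proof of the lower bound in Theorem 1.* Take $v$ from Lemma 5. Let the $\zeta_j$ be independent copies of a centered variable with unit variance, a compactly supported $C^1$ density, and Fisher information at most $1+\delta$. A smoothly truncated and rescaled Gaussian has these properties. Use the prior $w_j=\sqrt{(1-\delta)v_j}\,\zeta_j$.

The sum $\sum j^{2s}w_j^2$ has mean at most $(1-\delta)R$. The squared ranges of its terms add up to at most $C_\delta/d$. Hoeffding's inequality gives $\mathbb P(w\notin\mathcal W)\le e^{-c_\delta d}$. We may project $\hat w$ on the ball of radius $\sqrt R$, which contains $\mathcal W$. The worst-case error is then at least the Bayes error minus $C_\delta e^{-c_\delta d}=o(V)$.

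By Lemma 5 and (2),

$$N\sum_jv_j\le TR(\delta d)^{-2s}=o(T),\qquad Nv_j^2\le\frac{C_\delta N}{\bar J^2}\le C_\delta d^{-2s}.$$

The first bound shows that the arguments of $J$ in Lemma 7 add up to at most $(1+2\delta)T$. The second shows that $I_\pi+NI_2v_j\le(1+C\delta)/v_j$. Sum Lemma 7 over the indices with $v_j>0$, and divide the arguments of $J$ by $1+2\delta$. The Bayes error is then at least $(1-C\delta)\Phi(v)\ge(1-C\delta)V$. ∎

### 3.3 A Matching Algorithm

The algorithm has a parameter $\tau_0>0$. Let $K=\lceil(4R/\tau_0^2)^{1/(2s)}\rceil$, so that $\sum_{j>K}w_j^2\le\tau_0^2/4$ on $\mathcal W$.

- **Pilot.** On $n_0$ rows, compute $\tilde w_j=n_0^{-1}\sum_iy_ix_{ij}$ for $j\le K$. Set $\tilde w_j=0$ for $j>K$.
- **Screening.** On each of $n'$ other rows, draw an artificial standard Gaussian feature $x_{i0}$, and compute $r_i=y_i-\tilde w\cdot x_i+\tau_0x_{i0}$.
- **Reading.** For each $j<D$, choose weights $\varphi_{ij}$ as functions of $(r_1,\dots,r_{n'})$. Read $x_{ij}$ where $\varphi_{ij}\ne0$.
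- **Estimation.** For $j<D$, compute
$$\lambda_j\Big(\tilde w_j+\tau_0\,\frac{\sum_i\varphi_{ij}x_{ij}}{\sum_i\varphi_{ij}x_{i0}}\Big),$$
taking an undefined ratio to be zero. Set the other coordinates to zero. Return the projection $\hat w$ of this vector on the ball of radius $\sqrt R$.

The correlation between Gaussian features and a function of the residual is proportional to $h=w-\tilde w$ (Brillinger, 1982). The artificial feature has a known coefficient, so it measures the unknown proportionality factor.

To analyze the estimator, condition on the pilot and write

$$\tau^2=\tau_0^2+\|h\|^2,\qquad r_i=\xi_i+\tau Z_i,\qquad S_j=\sum_i\varphi_{ij}^2,\qquad B_j=\frac1\tau\sum_i\varphi_{ij}Z_i .$$

The $Z_i$ are standard Gaussian and independent of the $\xi_i$. The next lemma shows that $B_j^2/S_j$ acts as the information about $w_j$.

**Lemma 8.** *Fix $b>0$. Suppose that $bd\le D\le d/b$, $\|h\|\le\tau_0$ and $\tau_0\ge bd^{-s}$. Let $J_j\ge b\bar J$ be constants. Let $\Omega$ be an event determined by the pairs $(r_i,Z_i)$, on which $B_j^2/S_j\ge J_j$ for all $j<D$. Then, uniformly over $w\in\mathcal W$,*

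$$\mathbb E\|\hat w-w\|^2\le RD^{-2s}+\sum_{j<D}\frac{\lambda_j^2}{J_j}+4R\,\mathbb P(\Omega^c)+o(d^{-2s}).$$

*Proof.* The variables $x_{ij}-h_jZ_i/\tau$ and $x_{i0}-\tau_0Z_i/\tau$ are centered Gaussians with variance at most one. They are independent of all the pairs $(r_i,Z_i)$. Condition on these pairs, within $\Omega$. Then

$$\tau_0\,\frac{\sum_i\varphi_{ij}x_{ij}}{\sum_i\varphi_{ij}x_{i0}}=\frac{h_j+e_j}{1+e'_j/\tau_0},$$

where $e_j$ and $e_j'$ are centered Gaussians with variance at most $1/J_j$.

Outside an event of probability at most $2De^{-\sqrt d/2}$, we have $|e_j'|\le d^{1/4}J_j^{-1/2}$ for all $j<D$. In that case $|e_j'|/\tau_0=\mathcal O(d^{-1/4})$. The ratio then equals $(1+\vartheta_j)(h_j+e_j)$, with $\vartheta_j^2=\mathcal O(\tau_0^{-2}d^{-2s-1/2})$. Before projection, the error in coordinate $j$ is

$$\big[-(1-\lambda_j)w_j+\lambda_je_j\big]+\lambda_j\vartheta_j(h_j+e_j).$$

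The vector of brackets has mean squared norm at most $RD^{-2s}+\sum\lambda_j^2/J_j=\mathcal O(d^{-2s})$. Outside the exceptional event, the remaining vector has mean squared norm at most

$$\mathcal O(\tau_0^{-2}d^{-2s-1/2})\,\big(\tau_0^2+\mathcal O(d^{-2s})\big)=o(d^{-2s}).$$

The cross term is $o(d^{-2s})$ by the Cauchy–Schwarz inequality. The projection does not increase the error, and it bounds the error by $4R$ on the exceptional events. ∎

*Proof of the upper bound in Theorem 1.* Take the design of Lemma 4, and set

$$\tau_0=\delta,\qquad n_0=\Big\lfloor\frac{\delta N}{K+1}\Big\rfloor,\qquad n'=\Big\lfloor\min\Big((1-\delta)N,\ \frac{\delta T}{K+1}\Big)\Big\rfloor .$$

Let $\varphi_{ij}=\psi(r_i)$ on the $m_j$ rows with the largest $|\psi(r_i)|$, and let $\varphi_{ij}=0$ elsewhere.

The pilot and the screening each read at most $\delta T$ entries, so both budgets are respected. One linear-time selection for each distinct value of $m_j$ finds the rows. The total work is $\mathcal O(T)$ uniformly in $\delta$, because $\log(1/\delta)\le CK$.

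Markov's inequality gives $\mathbb P(\|h\|>\tau_0)\le C_\delta/N=o(d^{-2s})$. Assume henceforth that $\|h\|\le\tau_0$, so that $\delta\le\tau\le\sqrt2\,\delta$. Fix one of the values $m=m_j$ and drop the index $j$. We have $J(m)\ge Im$ and $J(m)\ge\delta\bar J/2$.

*Step 1: enough rows are screened.* We claim that, for large $N$,

$$m\le n',\qquad n'\Psi(m/n')\ge(1-2\delta)J(m).\tag{4}$$

This is immediate when $n'=\lfloor(1-\delta)N\rfloor$. In the other case, $m/n'\le C_\delta/d$ and $1\le N/n'\le C_\delta$, so (4) follows from Lemma 6.

*Step 2: the selected rows have large scores.* Let $a$ attain $\Psi((1-\delta)m/n')$, and mark each row independently with probability $a(\xi_i)$. At most $m$ rows are marked, except with probability $e^{-c_\delta m}$.

Let $X_i=\psi(\xi_i)^2$ on marked rows and $X_i=0$ elsewhere. By (4), $\sum\mathbb EX_i\ge(1-3\delta)J(m)$. Independent nonnegative variables satisfy (Maurer, 2003)

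$$\mathbb P\Big(\sum X_i\le\sum\mathbb EX_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EX_i^2}\Big).$$

Here $\sum\mathbb EX_i^2\le CN$, and $\bar J^2/N\ge Id^{2s}$ by (2). Thus $\sum X_i\ge(1-4\delta)J(m)$, except with probability $\exp(-c_\delta d^{2s})$.

Let $A$ be the set of the $m$ rows with the largest $|\psi(\xi_i)|$. On the preceding events, $\sum_A\psi(\xi_i)^2\ge(1-4\delta)J(m)$. Since $A$ is independent of the $Z_i$, we have $\sum_AZ_i^2\le2m$, except with probability $e^{-cm}$. The Lipschitz property now gives

$$\sqrt S\ge\Big(\sum_{A}\psi(r_i)^2\Big)^{1/2}\ge\sqrt{(1-4\delta)J(m)}-L\tau\sqrt{2m}\ge(1-C\delta)\sqrt{J(m)}.\tag{5}$$

By (2), all the exceptional probabilities are $o(d^{-2s})$.

*Step 3: large scores carry information.* Given $r_i=r$, the density of $Z_i$ is proportional to $e^{-z^2/2}f(r-\tau z)$. For small $\delta$, the second derivative of its logarithm is at most $-1+L\tau^2\le-1/2$. Its variance is therefore at most $2$ (Brascamp and Lieb, 1976). The first derivative of its logarithm has mean zero, so

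$$\bar\psi(r):=\tfrac1\tau\,\mathbb E[Z_i\mid r]=\mathbb E[\psi(r-\tau Z_i)\mid r].$$

It follows that $|\bar\psi(r)-\psi(r)|\le L\tau(\tau|\bar\psi(r)|+\sqrt2)$, and hence $|\bar\psi(r)-\psi(r)|\le C\delta(1+|\psi(r)|)$.

Condition on residuals for which $S$ satisfies the lower bound (5). Then $B$ has mean at least

$$S-C\delta\big(S+\sqrt{mS}\big)\ge(1-C\delta)S,$$

and variance at most $2S/\tau^2$. By Chebyshev's inequality, $B\ge(1-C\delta)S$, except with probability $C_\delta/\bar J=o(d^{-2s})$.

*Conclusion.* The number of distinct values of $m_j$ is bounded in terms of $\delta$. With probability $1-o(d^{-2s})$, we therefore have $B_j^2/S_j\ge(1-C\delta)J(m_j)$ for all $j<D$. Lemma 8 bounds the error by $(1+C\delta)V+o(V)$. ∎

### 3.4 Closed Forms

*Proof of Corollary 2.* When $\Lambda\to0$, we eventually have $N=n$. Without the time constraint, the best choice in (1) is $m_j=n$ for $j<D$. Since $\sum\lambda_j^2\sim2s^2D/((s+1)(2s+1))$, the optimal size satisfies

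$$D^{2s+1}\sim(s+1)(2s+1)RIn/s,$$

and the value is asymptotic to $(2s+1)RD^{-2s}$. This design is feasible because $nD=o(T)$. The first claim follows.

Now let $\Lambda\to\infty$. The inequality $T/d\ge N$ would give $d^{2s+1}=IN$ and a bounded $\Lambda$. Hence eventually $\bar m=T/d$. With $p=\bar m/N$, we obtain

$$d^{2s+2}=\Gamma(p)T,\qquad p=\Lambda^{-1}\Gamma(p)^{-1/(2s+2)}\to0.\tag{6}$$

By Lemma 6 and monotonicity, $J(m)\sim\Gamma(p)m$ uniformly for $m/\bar m$ in compact subsets of $(0,\infty)$. By the Cauchy–Schwarz inequality, the design of Lemma 4 therefore has value at least $1-o(1)$ times

$$RD^{-2s}+\frac{\big(\sum_j\lambda_j\big)^2}{\Gamma(p)\,T}.\tag{7}$$

Conversely, for $D\asymp d$, take $m_j$ proportional to $\lambda_j+\delta$ for $j<D$. This achieves (7) within a factor $1+C\delta$.

Since $\sum\lambda_j\sim sD/(s+1)$, the minimum of (7) occurs at $D^{2s+2}\sim(s+1)^2R\,\Gamma(p)T/s$. Therefore $V\sim F(\Gamma(p)T)$.

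For a bounded score, $\Gamma(p)\to\|\psi\|_\infty^2$. For Gaussian noise, $\Gamma(p)\sim2\sigma^{-2}\log(1/p)$, and (6) gives $\log(1/p)\sim\log\Lambda$. This proves the second and third claims.

For the fourth claim, additional rows can only help, so take $N=T$. For a blind learner, the function $a$ in the proof of Lemma 7 is constant, and the $i$-th summand of (3) equals $Ip_i$ given $w$. Lemmas 4 and 5 and Section 3.2 then apply with $\Psi(p)$ replaced by $I\min(p,1)$. The preceding computation, with $\Gamma=I$, gives $F(IT)$. ∎

Table 1 evaluates these formulas for unlimited data.

**Table 1**: Information per entry read when $n=\infty$. Asymptotically, a blind learner must multiply its time by at least the last column to match an optimal learner.

| Noise | Fisher information | With optimal reading | Ratio |
|---|---|---|---|
| Logistic | $1/3$ | $1$ | $3$ |
| Student, $k>2$ degrees | $\frac{k+1}{k+3}$ | $\frac{(k+1)^2}{4k}$ | $\frac{(k+1)(k+3)}{4k}$ |
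| Gaussian | $\frac1{\sigma^2}$ | $\frac{\log T}{(s+1)\sigma^2}$ | $\frac{\log T}{s+1}$ |

Three consequences hold in this model.

- *Stochastic gradient descent does not attain the optimal rate under Gaussian noise.* Gains, averaging, second order information and growing models cannot repair this as long as the learner remains blind.

- *The two budgets can bind together over a wide range.* Take Gaussian noise and $n=T^\theta$. The constant in front of the optimal rate strictly improves as $\theta$ goes from $(2s+1)/(2s+2)$ to $1$. Throughout this range, the learner can process only a vanishing fraction of the examples in full.

- *The least favorable noise changes.* Among smooth laws with variance $\sigma^2$, the Gaussian minimizes $I$, so it is the hardest at small scale. At large scale it is easier than every smooth law with a bounded score. For such a law, put $M=\|\psi\|_\infty$. The identity $\mathbb E[g'(\xi)]=\mathbb E[g(\xi)\psi(\xi)]$, applied to $g(u)=u$ and $g(u)=u|u|$, gives $1\le M\,\mathbb E|\xi|$ and $2\,\mathbb E|\xi|\le M\sigma^2$. Thus $M^2\ge2/\sigma^2$. Smooth approximations of the Laplace law approach this bound, so the Laplace law is the limiting hardest case.

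## 4 Bounded Noise

Near the ends of the support, the score of a bounded noise grows like the inverse of the distance to the end. Hence $\mathbb P(|\psi(\xi)|>M)\asymp M^{-\beta-1}$ for large $M$, and $\Psi(p)\asymp p^{1-\gamma}$ on $[0,1]$.

Recognizing the informative rows now requires a precise residual, which is too expensive to compute on every row. We therefore abandon a row as soon as its partial residual rules it out. Pelossof and Ying (2011) use this device for margins.

*Proof of Theorem 3.* Put $d_1=(n^\gamma T^{1-\gamma})^{1/(2s+2-\gamma)}$. In the stated range, $N=n$ and $T/d_1\le n$, so $J(T/d_1)\asymp d_1^{2s+1}$. Thus $d\asymp d_1$. Theorem 1 and Lemma 4 give $\mathcal E^*\ge cd^{-2s}$, which is the required lower bound.

For the upper bound, let $p=\bar m/n\in[1/d,1]$. Run the algorithm of Section 3.3 with

$$D=d,\quad\tau_0=\min(\tfrac12,\sqrt R)\,p^{\gamma/2},\quad n_0=\lfloor\bar m/2\rfloor,\quad n'=\lfloor\kappa n\rfloor,\quad\varphi_{ij}=\mathbf 1\{r_i>1\},$$

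where $\kappa\le1/2$ is a small constant chosen below. Since $\gamma<1/2$ and $s\ge1/2$,

$$\tau_0^2\ge cd^{-1/2},\qquad K\le C\tau_0^{-2},\qquad\bar m\asymp\tau_0^2\bar J,\qquad\log T\asymp\log d .$$

*Pilot.* The pilot reads $(K+1)n_0=o(T)$ entries. The products $yx_j$ are uniformly subexponential. By Bernstein's inequality, with probability at least $1-T^{-2}$,

$$\sum_{j\le K}h_j^2\le\frac{CK\log T}{\bar m}\le C\tau_0^2\,\frac{\tau_0^{-6}\log T}{d^2}=o(\tau_0^2).$$

Condition on this event. Then $\|h\|\le\tau_0$ and $\tau_0\le\tau\le\sqrt2\,\tau_0$.

*Information.* We have $\mathbb P(\xi>1-t)\le Ct^{\beta+1}$ for all $t>0$, with a matching lower bound for $t\le1$. Therefore

$$\mathbb P(r_i>1)\le C\tau^{\beta+1}\le Cp,\qquad\mathbb P(r_i>1,\ Z_i>1)\ge c\tau^{\beta+1}\ge cp .$$

Every selected row has $Z_i>0$, because $\xi_i\le1$. Chernoff's bounds give $S\le C\kappa\bar m$ and $B\ge c\kappa\bar m/\tau$, except with probability $2e^{-c\kappa\bar m}$. In that case $B^2/S\ge c\kappa\bar J$. For fixed $\kappa$, Lemma 8 bounds the error by $\mathcal O(d^{-2s})$. The reading stage uses at most $dS\le C\kappa T$ entries.

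*Fast screening.* It remains to find the rows with $r_i>1$. Read each row from left to right and maintain

$$r^{(k)}=y+\tau_0x_0-\sum_{j\le k}\tilde w_jx_j,\qquad1\le k\le K .$$

For these $k$ we have $\tau_0\le Ck^{-s}$. Both $r^{(K)}-r^{(k)}$ and $r^{(k)}-\xi$ are therefore centered Gaussians with standard deviation at most $Ck^{-s}$, and they are independent of $\xi$. Abandon the row at the first $k$ such that

$$r^{(k)}<1-C_1k^{-s}\sqrt{\log T}.$$

Take the constant $C_1$ large, and apply a union bound over the at most $T^2$ pairs of a row and an index. With probability at least $1-T^{-2}$, no row with $r_i>1$ is abandoned.

A row passes test $k$ with probability at most $C(k^{-s}\sqrt{\log T})^{\beta+1}$. Since $s(\beta+1)>1$, its expected number of reads is at most

$$2+\sum_{k\ge1}\min\Big\{1,\ C\big(k^{-s}\sqrt{\log T}\big)^{\beta+1}\Big\}\le C(\log T)^{1/(2s)}\le C\log T .$$

The expected cost of the screening is thus at most $C\kappa T$. Choose $\kappa$ so that this bound and the bound on the reading stage are each at most $T/8$. The rows are independent and cost at most $K+1$ reads each. Hence the screening exceeds $T/4$ reads with probability at most $e^{-cT/K}$.

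Finally, let the learner stop and return zero if it is about to exceed its budget. Its output differs from the estimator analyzed above with probability $\mathcal O(T^{-2})$, which is $o(d^{-2s})$ by (2). Both have error at most $4R$, so the upper bound follows. ∎

At a fixed error level, and within the range of the theorem, the optimal time is of order $n^{-2/(\beta-1)}$ times a function of that error. Additional examples thus save a polynomial amount of time, and no algorithm saves more than a constant factor beyond this.

## 5 Conclusion

In regression with Gaussian features, the noise enters the two-budget problem through one curve: the Fisher information held by the best fraction $p$ of the examples. Classical efficiency uses its value at $p=1$. A learner limited by time uses its behavior near $p=0$. For smooth noise, the curve gives the exact asymptotic error in every regime. For the bounded laws of Section 4, it gives the order of the error, and we have not determined the constant.

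The analysis assumes independent Gaussian features in a known order, random access to the entries, and a correctly specified noise law. The last assumption matters in practice, since for light-tailed noise the selected examples are those that resemble outliers. It would be useful to know how much of the gain survives when the noise law is only approximately known, or when the features are correlated.
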